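# Sliding Window Spectral Approximation in Nearly the Space of One Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Drineas, Upadhyay, Woodruff and Zhou maintain a $(1+\varepsilon)$ spectral approximation of the last $W$ rows of a stream in $\mathbb R^n$ by a randomized algorithm with $O(\varepsilon^{-2}n^2\log n\log\frac n\varepsilon)$ words, when $W$ and the condition number are polynomial in $n$. We give a deterministic algorithm with
$$O\Big(\varepsilon^{-2}n^2(\log\log n)^2\log\tfrac{\log n}{\varepsilon}\Big)$$
words of $O(\log n)$ bits. For constant $\varepsilon$ this is optimal up to a factor $O((\log\log n)^3)$, even in comparison with randomized algorithms for streams in which nothing expires.

The algorithm stores the arrival times of the data in a hierarchy of nested low-dimensional subspaces, which it truncates repeatedly as blocks of rows merge. The main step of the analysis shows that $D$ truncations increase the error by a factor of only $O(\log D)$, although both the data and the norm change between them.

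## 1 Introduction

In the sliding window model of Datar et al. [DGIM02], an algorithm reads a stream and answers questions about its last $W$ items. We consider streams of rows $r_1,r_2,\ldots\in\mathbb R^{1\times n}$. If $A$ is the matrix of the last $W$ rows, the goal is a *spectral approximation*: a matrix $M$ with
$$(1-\varepsilon)A^\top A\preceq M^\top M\preceq(1+\varepsilon)A^\top A.\tag{1}$$
Such a matrix suffices for approximate least squares regression and principal component analysis on the window.

Braverman, Drineas, Upadhyay, Woodruff and Zhou [BDU+19] gave two algorithms for this problem. The first is a deterministic matrix version of the smooth histogram [BO07], with space cubic in $n$. The second samples rows and uses $O(n^2\log^2n)$ words for constant $\varepsilon$. The expanded paper [BDM+20] added a deterministic algorithm with $O(n^2\log^5n)$ words. Later work treats $\ell_p$ embeddings [WY23] and additive error [YWL+24]. For insertion-only streams, [CWWZ25, WWXZ26] use compact encodings to remove the dependence of coreset space on the stream length. We know of no published improvement on $O(n^2\log^2n)$ words for (1) on sliding windows.

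Without expiration, $O(n^2)$ words suffice, since one can store $A^\top A$. This leaves the following question.

*Does expiration really cost logarithmic factors in space?*

### 1.1 Our Contributions

We show that, for constant accuracy, it costs at most a polynomial in $\log\log n$. Notation is collected in Appendix A.

**Theorem 1.1** (Deterministic Spectral Approximation). *Fix constants $p,c$. Let $W\le n^p$ and $0<\varepsilon<1$, and suppose the entries of the rows have $O(\log n)$ bits. There is a deterministic algorithm that outputs $M$ satisfying (1) whenever the nonzero singular values of the current window lie in $[n^{-c},n^c]$. It uses*
$$O\Big(\frac{n^2\log n}{\varepsilon^2}\,(\log\log n)^2\,\log\frac{\log n}{\varepsilon}\Big)$$
*bits of space.*

This follows from a regularized statement that allows real entries and any window size.

**Theorem 1.2** (Ridge Spectral Approximation). *Let $\lambda>0$, $\kappa\ge1$ and $0<\varepsilon<1$, and suppose $\|r_i\|^2\le\kappa\lambda$ for all $i$. Put $\ell=\lceil\log_2(32n\kappa W^2)\rceil$. There is a deterministic algorithm that at every time can output $M$ with*
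$$(1-\varepsilon)(A^\top A+\lambda I)\preceq M^\top M\preceq(1+\varepsilon)(A^\top A+\lambda I),$$
*using $O\big(\varepsilon^{-2}n\ell\log^2\ell\cdot(n\log\frac\ell\varepsilon+\ell\log^4(2n))\big)$ bits of space. (See Section 3.4.)*

Table 1 compares the bounds.

| Result | Bits of space | Type |
|---|---|---|
| [BDU+19, Theorem 1.1], [BDM+20, Theorem A.6] | $O(n^3\log^2n)$ | deterministic |
| [BDM+20, Theorem 5.5] | $O(n^2\log^6n)$ | deterministic |
| [BDU+19, Theorem 1.2], [BDM+20, Theorem 2.6] | $O(n^2\log^3n)$ | randomized |
| **Theorem 1.1** | $O(n^2\log n\,(\log\log n)^3)$ | deterministic |
| Lower bound (Proposition 4.1) | $\Omega(n^2\log n)$ | randomized |

*Table 1: Space for constant $\varepsilon$, with window size and condition number polynomial in $n$.*

Space means the length of the bit string kept from one arrival to the next. During an update or query, our algorithm uses a constant number of strings of this length, $O(n^2)$ scalar registers, and $\mathrm{poly}(n,\ell,1/\varepsilon)$ operations. As in the earlier algorithms, scalar operations and eigendecompositions are treated as exact. No real number is retained between arrivals.

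The improvement concerns space and determinism. Unlike the sampling algorithms, ours does not return a subset of the rows, and we make no claim of input sparsity time. We also do not claim that the dependence on $\varepsilon$ is optimal: the histogram of [BDM+20, Theorem A.6] is smaller once $\varepsilon$ is below roughly $1/n$.

### 1.2 Overview of Our Techniques

**Nested subspaces.** Let $\Delta$ be the Gram matrix of a block of rows, and let $S$ be the regularized Gram matrix of the later rows. Call $\ln\det(S+\Delta)-\ln\det S$ the *length* of the block. As in the determinant argument of [CMP16], the lengths sum to $O(n\ell)$.

In a block of length $k$, only $O(k/\theta)$ eigenvalues of $S^{-1}\Delta$ exceed $\theta$. When $\theta$ is about $\varepsilon^2$, a window that starts inside the block needs arrival times only in these heavy directions. We therefore store $\Delta$, project the inside of the block onto its heavy directions, and recurse. We choose the lengths so that the dimension halves at each level, and then the top level dominates the space.

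**Repeated truncation.** New rows shorten old blocks, so blocks must be merged and projected again. We arrange that this happens at most $D=O(\ell^2)$ times to each row. Summing the errors would force $\theta\approx\varepsilon^2/D^2$, which loses the whole gain.

Merging and truncating is familiar from hierarchical and incremental SVD. The analyses in [IO16, HLR16] bound Frobenius-type errors, and [FS18] bounds the operator norm error by a sum over truncations. Our projections are computed from the untruncated Gram matrix of the block, and for these we prove an error bound of $O(\sqrt\theta\log D)$.

The proof first weights each error by a ridge regression filter. The weighted errors are controlled by the classical orthogonality of successive least squares residuals (see, e.g., [BDE75]). A partial fraction expansion of the hyperbolic secant then removes the weights.

**Few bits per entry.** Each matrix is rounded in coordinates that make a previously stored matrix the identity. Rounding after preconditioning also underlies [CWWZ25, WWXZ26]. We always round upward, so that rounding errors can be analyzed as extra rows. A binary counter in the style of [BS80] limits how often a row is re-encoded.

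**Organization.** Section 2 defines the data structure and bounds its error. Section 3 gives the encoding and the algorithm. Section 4 records the lower bound.

## 2 A General Data Structure

Fix $0<\varepsilon<1$ and an integer $D\ge1$, and set
$$\theta_0=\Big(\frac{\varepsilon}{200\ln(2D)}\Big)^2,\qquad\theta_h=\frac{\theta_0}{(h+1)^4}.$$

**Definition 2.1.** Let $S\succ0$, $\Delta\succeq0$ and $0<\theta\le1$. Let the columns of $V$ be orthonormal eigenvectors of $S^{-1/2}\Delta S^{-1/2}$ for all eigenvalues greater than $\theta$, chosen by a fixed rule. The *truncation* and the *frame* of $(S,\Delta)$ at threshold $\theta$ are
$$T=S^{-1/2}VV^\top S^{1/2},\qquad F=S^{1/2}V.$$

In coordinates where $S=I$ and $\Delta$ is diagonal, $T$ is a coordinate projection. This and $\ln(1+\theta)\ge\theta/2$ give the following.

**Observation 2.2.**

1. $T^\top ST\preceq S$ and $T^\top\Delta T\preceq\Delta$.
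2. $F^\top S^{-1}F=I$, $FF^\top\preceq S$, and $\operatorname{range}F\subseteq\operatorname{range}\Delta$.
3. $T^\top F=F$, and $T^\top RT$ has the form $FCF^\top$ with $C\succeq0$ whenever $R\succeq0$.
4. $F$ has at most $2\operatorname{len}(S,\Delta)/\theta$ columns, where $\operatorname{len}(S,\Delta)=\ln\det(S+\Delta)-\ln\det S$.

**Definition 2.3.** A *spectral forest* on an interval of row indices is an ordered forest whose nodes are some of these indices, including the first, increasing in preorder. It has a *base* $B\succ0$, and each node $v$ has a *mass* $R_v\succeq0$. For a node $u$ put
$$\Delta_u=\sum_{v\text{ in the subtree of }u}R_v,\qquad S_u=B+\sum_{v\text{ after the subtree of }u}R_v,$$
and $\operatorname{len}(u)=\operatorname{len}(S_u,\Delta_u)$. Roots have depth $0$. If $u$ has depth $h$, then $T_u$ and $F_u$ are the truncation and frame of $(S_u,\Delta_u)$ at threshold $\theta_h$. A *list* is the sequence of roots or the sequence of children of one node; its members are siblings.

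The data structure is a sequence of forests on consecutive intervals. Its input is a stream of matrices $\mu_i\succeq0$. It supports these operations.

- **Append** adds a forest with the single node $i$, mass $\mu_i$ and base $I/2$.
- **Join** concatenates the root lists of the last two forests and keeps the later base. It requires the earlier base to be at most the later base plus the total mass of the later forest.
- **Raise** replaces a base $B$ by some $B'\succeq B$.
- **Insert**$(v,E)$ adds $E\succeq0$ to $R_v$.
- **Merge**$(u,u')$ applies to consecutive siblings $u<u'$. The children of $u$ become its old children, then $u'$, then the old children of $u'$. Thus $u'$ becomes a leaf. No mass changes, and the lengths of $u$ and $u'$ add.
- **Filter**$(u)$ replaces $R_v$ by $T_u^\top R_vT_u$ for every proper descendant $v$, and resets $R_u$ so that $\Delta_u$ is unchanged. The new $R_u$ is PSD by Observation 2.2. If $T_u=0$, the proper descendants are deleted.

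For $t\ge0$ define
$$X_t=\sum_{i>t}\mu_i,\qquad\widetilde X_t=\sum_{v>t}R_v,$$
where the second sum ranges over all forests. Let $X_t^+$ be $X_t$ plus all matrices ever inserted at nodes greater than $t$. If $t=0$ or $t$ is the last index of a forest's interval, then $\widetilde X_t=X_t^+$. We will show that the two are close for every $t$.

### 2.1 Stability of Repeated Truncation

A *truncation process* with threshold $\theta$ has a state $(S,O,N,\widetilde N)$ of PSD matrices with $S\succ0$. Initially $N=\widetilde N=0$. There are two kinds of steps.

- A *growth step* chooses any $n\times n$ matrix $L$, any $E,E'\succeq0$, and any $S'\succ0$ with $S'+E\succeq L^\top SL$. The new state is
$$(S',\ L^\top OL+E',\ L^\top NL+E,\ L^\top\widetilde NL+E).$$
- A *filter step* replaces $\widetilde N$ by $T^\top\widetilde NT$, where $T$ is the truncation of $(S,O+N)$ at threshold $\theta$.

One should think of $O$ and $N$ as the expired and active parts of a block, and of $\widetilde N$ as the stored version of $N$.

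**Lemma 2.4.** *Suppose $\eta=5\sqrt\theta\ln(2D)\le1/5$. After any sequence of steps that includes at most $D$ filter steps,*
$$-4\eta(S+N)\preceq\widetilde N-N\preceq4\eta(S+N).$$

The bound does not involve $O$, which may be arbitrarily large.

*Proof.* Write $\Delta=O+N$ and $H=S+\Delta$. We keep matrices $A,\widetilde A,A_O,C$ whose Gram matrices are $N,\widetilde N,O,S+N$ respectively. Initially $A$ and $\widetilde A$ have no rows. A growth step multiplies all four on the right by $L$ and appends rows, the same rows for $A$ and $\widetilde A$. This is possible for $C$ because $S'+E-L^\top SL\succeq0$. A filter step replaces $\widetilde A$ by $\widetilde AT$.

For a function $f$ on $[0,1]$, define a matrix $K_f$ of the same shape as $A$. A growth step replaces $K_f$ by $K_fL$ padded with zero rows. A filter step sets
$$K_f\leftarrow K_fT+A\,f(H^{-1}\Delta)(I-T).$$
Then $K_f$ depends linearly on finitely many values of $f$, and $K_1=A-\widetilde A$. Put $\Omega=S+N+\widetilde N$.

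**Claim 2.5.** *For every $f$ and $y$, $\ \|K_fy\|\le D\sqrt\theta\,\sup_{[0,\theta]}|f|\cdot\|y\|_\Omega$.*

*Proof.* We show by induction that after $a$ filter steps,
$$\|K_fy\|\le a\sqrt\theta\,\sup_{[0,\theta]}|f|\cdot\|y\|_{S+\widetilde N}.$$
After a growth step, the new $S+\widetilde N$ dominates $L^\top(S+\widetilde N)L$. After a filter step it dominates $T^\top(S+\widetilde N)T$. So the old bound carries over to $K_fL$ and $K_fT$. For the added term, use coordinates with $S=I$ and $\Delta=\operatorname{diag}(x_i)$. Since $N\preceq\Delta$,
$$\|Af(H^{-1}\Delta)(I-T)y\|^2\le\sum_{x_i\le\theta}x_i\,f\Big(\frac{x_i}{1+x_i}\Big)^2y_i^2\le\theta\sup_{[0,\theta]}f^2\cdot\|y\|_S^2.\qquad\square$$

**Claim 2.6.** *For $\nu>0$ and $f_\nu(\beta)=\nu/(\nu+\beta)$, we have $\|K_{f_\nu}y\|\le2\sqrt\nu\,\|y\|_\Omega$.*

*Proof.* Put $\rho=\nu/(1+\nu)$ and
$$J=\begin{pmatrix}A\\ \sqrt\nu\,C\\ \sqrt{1+\nu}\,A_O\end{pmatrix},\qquad b=\begin{pmatrix}A\\0\\A_O/\sqrt{1+\nu}\end{pmatrix},\qquad G=b-J(\Delta+\nu H)^{-1}\Delta.$$
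We have $J^\top J=\Delta+\nu H$ and $J^\top b=\Delta$. Thus $G$ is a least squares residual, and $J^\top G=0$. The top block of $G$ is $Af_\nu(H^{-1}\Delta)$. Moreover,
$$G^\top G=\rho N+\Phi,\qquad\Phi=\frac{\Delta}{1+\nu}-\Delta(\Delta+\nu H)^{-1}\Delta.$$
In the coordinates above, $\Phi$ is diagonal with entries $\frac{\nu x_i}{(1+\nu)((1+\nu)x_i+\nu)}$. Hence $0\preceq\Phi\preceq\nu S$ and $T^\top\Phi T\preceq\Phi$.

We maintain a matrix $Z$, initially equal to $G$, such that:

1. $J^\top Z=0$;
2. $Z^\top Z\preceq\rho\widetilde N+\Phi$, or equivalently $Z^\top Z-G^\top G\preceq\rho(\widetilde N-N)$;
3. the top block of $G-Z$ is $K_{f_\nu}$.

At a filter step, $J$, $G$ and $\Phi$ do not change, and we replace $Z$ by $ZT$. Property 1 is clear, and Property 2 follows from $T^\top\Phi T\preceq\Phi$. Property 3 follows from $G-ZT=(G-Z)T+G(I-T)$.

At a growth step, mark new quantities with primes, and let $\iota$ pad a vector with zeros in the positions of the new rows. Then $\iota^\top J'=JL$ and $\iota^\top b'=bL$. Set
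$$\Xi=G'-\iota GL,\qquad Z'=\iota ZL+\Xi.$$
If $J^\top z=0$, then $J'^\top\iota z=0$, and therefore
$$(\iota z)^\top G'=(\iota z)^\top b'=z^\top bL=z^\top GL.$$
So $(\iota z)^\top\Xi=0$. This applies to all columns of $GL$ and $ZL$. It follows that $J'^\top Z'=0$, and that
$$G'^\top G'=L^\top G^\top GL+\Xi^\top\Xi,\qquad Z'^\top Z'=L^\top Z^\top ZL+\Xi^\top\Xi.$$
Subtracting gives Property 2, because $\widetilde N'-N'=L^\top(\widetilde N-N)L$. Property 3 follows from $G'-Z'=\iota(G-Z)L$.

Finally, $G^\top G$ and $Z^\top Z$ are both at most $\nu\Omega$, and $\|K_{f_\nu}y\|\le\|Gy\|+\|Zy\|$. $\square$

To finish the proof of the lemma, take $\nu=\theta\ln^2(2D)$. Let $g(\beta)=\operatorname{sech}(\frac\pi2\sqrt{\nu/\beta})$, with $g(0)=0$. By Fact A.2, pointwise on $[0,1]$,
$$1=g+\frac4\pi\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}\,f_{\nu/j^2}.$$
On $[0,\theta]$ we have $0\le g\le2(2D)^{-\pi/2}\le1/D$. The two claims give
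$$\|(A-\widetilde A)y\|\le\Big(\sqrt\theta+\frac{8\sqrt\nu}{\pi}\sum_{j\text{ odd}}\frac1{j^2}\Big)\|y\|_\Omega=(\sqrt\theta+\pi\sqrt\nu)\|y\|_\Omega\le\eta\|y\|_\Omega.$$
Let $e=|y^\top(N-\widetilde N)y|$. Since $\|Ay\|+\|\widetilde Ay\|\le\sqrt2\|y\|_\Omega$,
$$e\le\sqrt2\,\eta\|y\|_\Omega^2\le\sqrt2\,\eta\,\big(2\|y\|_{S+N}^2+e\big).$$
As $\eta\le1/5$, this implies $e\le4\eta\|y\|_{S+N}^2$. $\square$

### 2.2 Accuracy of the Data Structure

For a row index $t$, let $u_0,\ldots,u_d$ be the path from a root to the largest node that is at most $t$. We call this the *path of $t$*. It lies in the forest whose interval contains $t$, and it changes over time.

**Lemma 2.7.** *Suppose that, for each $h$, at most $D$ calls to Filter have been made at a node that was then at depth $h$ on the path of $t$. Suppose also that each base is at most $I$ plus the total mass of the later forests. Then*
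$$(1-\varepsilon/4)(I+X_t^+)\preceq I+\widetilde X_t\preceq(1+\varepsilon/4)(I+X_t^+).$$

*Proof.* Let $P_0$ be the total mass after the subtree of $u_0$, including later forests. For $1\le h\le d$, let $P_h$ be the sum of $\Delta_v$ over the later siblings of $u_h$. Let $P_{d+1}$ be the sum of $\Delta_v$ over the children of $u_d$. Then $\widetilde X_t=P_0+\dots+P_{d+1}$.

For each $h\le d$ we maintain a truncation process $(S_h,O_h,N_h,\widetilde N_h)$ with threshold $\theta_h$. With the convention $N_{d+1}=0$, the invariants are
$$S_h=S_{u_h},\qquad O_h+N_h=\Delta_{u_h},\qquad\widetilde N_h=P_{h+1}+N_{h+1},\qquad X_t^+=P_0+N_0.\tag{2}$$
When row $t$ arrives, process $0$ starts with $S_0=I/2$ and $O_0=\mu_t$. We check each later operation.

*Append, Join, Raise.* Append adds the same matrix to $X_t^+$ and $P_0$. Join and Raise can only increase the $S_h$, which is a growth step.

*Insert$(v,E)$.* If $v$ is in the subtree of $u_h$, add $E$ to $O_h$ when $v\le t$, and to both $N_h$ and $\widetilde N_h$ when $v>t$. If $v$ follows that subtree in the same forest, add $E$ to $S_h$. These are growth steps and preserve (2).

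*Merge$(u,u')$ with $u=u_h$.* Put $E=\Delta_{u'}$. Subtract $E$ from $S_h$ and add it to $N_h$ and $\widetilde N_h$. This is a growth step. In the forest, $E$ passes from $P_h$ to $P_{h+1}$, so (2) is preserved.

*Merge$(u,u')$ with $u'=u_h$.* The path now passes through $u$. Add the old $\Delta_u$ to $O_h$. If $h<d$, the deeper path nodes and all the $P_j$ are unchanged. If $h=d$, the leaf $u'$ joins the path at depth $h+1$, and we start a process for it with $S=S_{u'}$ and $O=R_{u'}$.

*Filter$(u_h)$.* Process $h$ makes a filter step, with truncation $T=T_{u_h}$. Each $P_j$ with $j>h$ becomes $T^\top P_jT$. For $j>h$, write $S_j=S_h+Q$. Its new value is $S_h+T^\top QT\succeq T^\top S_jT$. So process $j$ makes a growth step with $L=T$ and $E=E'=0$. If $T=0$, the path now ends at $u_h$ and we discard the deeper processes.

Merges and filters off the path change none of the quantities in (2).

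Now put $U_h=I+P_0+\dots+P_h+N_h$. By (2),
$$U_0=I+X_t^+,\qquad U_{d+1}=I+\widetilde X_t,\qquad U_{h+1}-U_h=\widetilde N_h-N_h.$$
The assumption on bases gives $S_h+N_h\preceq U_h$. Lemma 2.4 therefore yields
$$(1-\eta_h)U_h\preceq U_{h+1}\preceq(1+\eta_h)U_h,\qquad\eta_h=\frac{\varepsilon}{10(h+1)^2}.$$
The lemma follows from $\sum_h\eta_h\le\varepsilon/6$ and $e^{\varepsilon/6}\le1+\varepsilon/4$. $\square$

## 3 Spectral Approximation in the Sliding Window Model

Let $\ell$ be as in Theorem 1.2, and set
$$D=3\ell^2,\qquad k_h=\frac{\theta_hn}{2^{h+3}},\qquad\delta_0=\frac{\varepsilon\theta_0}{1000D\ell^2},\qquad\delta_h=\frac{\delta_0}{2000^h}.$$

### 3.1 Rounding

**Lemma 3.1.** *Let $Q\succeq P\succ0$ be $m\times m$ matrices and let $0<\delta\le1/3$. One can compute a self-delimiting string of*
$$O\Big(m^2\log\frac{\log_2(2m)}{\delta}+m\ln\frac{\det Q}{\det P}\Big)$$
*bits which, together with $P$, determines a matrix $\widehat Q=\operatorname{Round}_\delta(P,Q)$ with $(1+\delta)Q\preceq\widehat Q\preceq(1+3\delta)Q$.*

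*Proof.* Write $(1+2\delta)P^{-1/2}QP^{-1/2}=KK^\top$, where $K$ has orthogonal columns of norms $\sigma_i\ge1$. Put $b=\log_2(2m)$ and $g=\delta/(8\sqrt{mb})$. Round the entries of $K$ toward zero to multiples of $g$, obtaining $K_0$.

Column $i$ of $K_0/g$ is an integer vector of $\ell_1$ norm at most $8m\sqrt b\,\sigma_i/\delta$. Encode each integer $z$ in $O(\log(2+|z|))$ bits. By concavity, the column takes $O(m\log(8\sqrt b\,\sigma_i/\delta))$ bits. Since $2\sum_i\ln\sigma_i\le m+\ln(\det Q/\det P)$, the total is within the stated bound.

We have $\|K-K_0\|_F\le gm$, so at most $m/b$ singular values of $K-K_0$ exceed $\delta/8$. Write their SVD terms as $xy^\top$ with $\|x\|\le m$ and $\|y\|=1$. Store these vectors, rounding entries toward zero to multiples of $\delta/(16m^3)$. This takes $O(m^2\log(1/\delta))$ bits and changes the sum of the terms by at most $\delta/8$ in operator norm.

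Adding the stored terms to $K_0$ gives $\widehat K$ with $\|\widehat K-K\|\le\delta/4$. All singular values of $K$ are at least $1$, so
$$(1-\delta/4)^2KK^\top\preceq\widehat K\widehat K^\top\preceq(1+\delta/4)^2KK^\top.$$
Take $\widehat Q=P^{1/2}\widehat K\widehat K^\top P^{1/2}$. $\square$

### 3.2 Rebuilding a Forest

> **Algorithm 1: Rebuild.** For $h=0,1,\ldots$, while there are nodes at depth $h$:
>
> 1. Scan each list at depth $h$ from its oldest node. If the current node $u$ and its next sibling $u'$ satisfy $\operatorname{len}(u)+\operatorname{len}(u')\le k_h$, call Merge$(u,u')$. Otherwise advance to $u'$.
> 2. For each list $v_1>\dots>v_c$ at depth $h$, let $F$ be the frame of its parent, or $B^{1/2}$ if $h=0$. Write $\Delta_{v_i}=FC_iF^\top$ and put $\widehat Q_0=I$. For $i=1,\ldots,c$, set
> $$Q_i=\widehat Q_{i-1}+C_i,\qquad\widehat Q_i=\operatorname{Round}_{\delta_h}(\widehat Q_{i-1},Q_i),\qquad E_{v_i}=F(\widehat Q_i-Q_i)F^\top.$$
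> Add $E_{v_i}$ to $R_{v_i}$. If $h>0$, subtract it from the mass of the parent.
> 3. Call Filter at every node of depth $h$.

For $h>0$, the matrices $C_i$ exist because the parent has just been filtered. Let $S$ be the matrix $S_u$ of the parent $u$, or $B$ if $h=0$. After Step 2,
$$S_{v_i}=S+F(\widehat Q_{i-1}-I)F^\top,\qquad\Delta_{v_i}=F(\widehat Q_i-\widehat Q_{i-1})F^\top,\qquad\operatorname{len}(v_i)=\ln\frac{\det\widehat Q_i}{\det\widehat Q_{i-1}},\tag{3}$$
where the last equality uses Fact A.1(c). The rest of the rebuild does not change these quantities.

The *code* of the rebuilt forest lists, for each node, its index, its depth and its string from Lemma 3.1. By (3), the base and the code determine the forest exactly, from the roots downward. Frames are recomputed and need no storage.

In this subsection we assume that each row index takes part in at most $D$ rebuilds, and that the only other operations are Append, Join and Raise. Lemma 3.5 will justify this.

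**Lemma 3.2.**

1. *A node at depth $h$ that has children has length at most $2k_h$.*
2. *In Step 2 at depth $h$, the matrix $F$ has at most $n/2^h$ columns. If $h\ge1$, the list has at most $129$ nodes.*
3. *For each node $u$ of the rebuilt forest, $\sum_{v\text{ child of }u}E_v\preceq E_u$. All masses remain PSD.*

*Proof.* We prove the three statements together by induction over the execution.

*Part 1.* A node gains children only as the first argument of a merge, after which its length is at most $k_h$. Its depth changes only when it loses all its children.

Since its last merge, its pair $(S,\Delta)$ can have changed in three ways: by an increase of $S$, by a filter at an ancestor, or by its own rounding. The first two do not increase its length, by Fact A.1(b). For a filter, the hypothesis of that fact was checked in the proof of Lemma 2.7. By (3), each rounding adds at most $3\delta_hn/2^h$. Finally, $3D\delta_hn/2^h\le k_h$.

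*Part 2.* For $h\ge1$, Part 1 and Observation 2.2 bound the number of columns by $4k_{h-1}/\theta_{h-1}=n/2^h$. After Step 1, any two consecutive siblings have total length greater than $k_h$. So a list of total length $\Lambda$ has at most
$$2\Lambda/k_h+1\tag{4}$$
nodes. For $h\ge1$, the total length is at most that of the parent, which is at most $2k_{h-1}\le64k_h$.

*Part 3.* Let $u=v_i$ in the notation of Step 2, and put $H=F\widehat Q_iF^\top$. Lemma 3.1 gives $E_u\succeq\delta_hH/2$.

Since $\operatorname{range}F_u\subseteq\operatorname{range}\Delta_u\subseteq\operatorname{range}F$, we can write $F_u=FG$. By (3) and Fact A.1(c),
$$I=F_u^\top S_u^{-1}F_u=G^\top\widehat Q_{i-1}^{-1}G.$$
Thus $GG^\top\preceq\widehat Q_{i-1}$, and so $F_uF_u^\top+\Delta_u\preceq H$.

Mark the matrices of the list of children of $u$ with primes. Then $F_u(I+\sum_jC_j')F_u^\top\preceq H$. Every $Q_j'$ is at most $(1+3\delta_{h+1})^{129}\le2$ times $I+\sum_jC_j'$. Therefore
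$$\sum_vE_v\preceq129\cdot3\delta_{h+1}\cdot2H\preceq\delta_hH/2\preceq E_u.$$

Let $\Gamma$ be the total mass of the proper descendants of $u$ just before Filter$(u)$, so that $\Gamma+E_u\preceq\Delta_u$. Each child satisfies $T_u^\top E_vT_u=E_v$. After the children are rounded,
$$R_u=\Delta_u-T_u^\top\Big(\Gamma+\sum_vE_v\Big)T_u\succeq\Delta_u-T_u^\top\Delta_uT_u\succeq0.\qquad\square$$

Step 2 is not one of the operations of Section 2, but it can be simulated by them. For a node $u$ of the rebuilt forest, put $E_u^\circ=E_u-\sum_{v\text{ child of }u}E_v\succeq0$. Put $E_u^\circ=0$ for nodes deleted during the rebuild. The $E_v^\circ$ in the subtree of a surviving node $u$ sum to $E_u$.

**Lemma 3.3.** *The same forest results if we first call Insert$(u,E_u^\circ)$ at every node and then make the Merge and Filter calls of the rebuild, omitting Step 2.*

*Proof.* We show by induction that, at the start of iteration $h$:

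- every node of depth less than $h$ has the same $\Delta$ in both runs;
- every other node $v$ has mass larger by $E_v^\circ$ in the simulated run.

Merges preserve both statements. After them, $\Delta_u$ is larger by $E_u$ in the simulated run for each $u$ at depth $h$. Step 2 removes this difference and does not change $\Delta$ at smaller depths. The two runs thus have the same $S_u$ and $T_u$ at depth $h$.

The ranges of the frames are nested along each path. Hence $\operatorname{range}E_v^\circ\subseteq\operatorname{range}F_u$ for each proper descendant $v$ of $u$, and $T_u^\top E_v^\circ T_u=E_v^\circ$. This gives the statements for $h+1$. At the end all the $\Delta_u$ agree, and so do all the masses. $\square$

**Lemma 3.4.** *If the lengths of the roots of a rebuilt forest sum to $\Lambda$, its code has*
$$O\Big(\frac{\Lambda+n}{\theta_0}\Big(n\log\frac\ell\varepsilon+\ell\log^4(2n)\Big)\Big)$$
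*bits.*

*Proof.* By Lemma 3.2, the depth is at most $\log_2n$. At each depth the lengths sum to at most $\Lambda$, both before and after Step 2. By (4), the number $c_h$ of nodes at depth $h$ satisfies $c_h\le c_{h-1}+2\Lambda/k_h$, where $c_{-1}=1$. Thus
$$c_h\le1+\frac{4\Lambda}{k_h}=O\Big(\frac{(\Lambda+n)2^h(h+1)^4}{\theta_0n}\Big).$$
By Lemma 3.1, a node $v$ at depth $h$ takes
$$O\Big(\frac{n^2}{4^h}\Big(h+\log\frac\ell\varepsilon\Big)+\frac{n}{2^h}\operatorname{len}(v)+\ell\Big)$$
bits. Summing over nodes and depths gives the bound. $\square$

### 3.3 Algorithm

Start a new copy of the algorithm every $W$ rows, and discard each copy after $2W$ rows. It then suffices to handle streams of length at most $2W$. Rows before the start of the stream are taken to be zero. Put
$$\mu_i=I+(W/\lambda)\,r_i^\top r_i.$$
If $t$ is the last expired index, then $X_t=(W/\lambda)(A^\top A+\lambda I)$. Also $X_0\preceq4\kappa W^2I$.

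The base of a forest serves as an estimate of the mass that follows it. We renew it only when it has become inaccurate, or when the base before it changes.

> **Algorithm 2: Processing a row.**
>
> 1. Append the row. While the last two forests cover equally many rows, Join them.
> 2. Let the forests be $\mathcal F_1,\ldots,\mathcal F_q$, oldest first, with bases $B_j$. For $1\le j<q$, let $Y_j$ be the total mass of the forests after $\mathcal F_j$. Call $\mathcal F_j$ *stale* if $\ln\det Y_j-\ln\det B_j>2n$. Let $j^*$ be the first stale index, or $q$ if there is none.
> 3. For $j=j^*,\ldots,q-1$, *renew* $B_j$. If this is the $a$-th renewal for the interval of $\mathcal F_j$, put $\alpha_a=(1+3\delta_0)^a/2$ and
> $$\widehat Y=\operatorname{Round}_{\delta_0}(B_{j-1},Y_{j-1}),\qquad B_j\leftarrow\operatorname{Round}_{\delta_0}\big(\widehat Y^{-1},(\alpha_aY_j)^{-1}\big)^{-1}.$$
> Here $B_0=Y_0=2^\ell I$.
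> 4. Rebuild $\mathcal F_{j^*},\ldots,\mathcal F_q$.
>
> To answer a query, output a square root $M$ of $(\lambda/W)\widetilde X_t$, where $t$ is the last expired index.

The intervals are dyadic and $q\le\ell$. The memory holds the row count, the code of each forest, its renewal counter, and the two strings from its latest renewal. A base that has never been renewed equals $I/2$. Whenever $B_{j-1}$ is renewed and $j<q$, so is $B_j$. All bases can therefore be decoded in order.

**Lemma 3.5.** *Let $d_i$ be the number of rebuilds in which index $i$ has taken part, and put $\gamma=\varepsilon/(6D)$. After each round:*

1. *$d_i\le D$ for all $i$.*
2. *Every Join was allowed, every renewal was a Raise, and $I/2\preceq B_j\preceq Y_j$ for $1\le j<q$.*
3. *For every $t$ below the current index,*
$$X_t\preceq X_t^+\preceq\sum_{i>t}(1-\gamma)^{-d_i}\mu_i\preceq(1+\varepsilon/4)X_t.$$
4. *For the same $t$, $\ (1-\varepsilon)X_t\preceq\widetilde X_t\preceq(1+\varepsilon)X_t$.*

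*Proof.* We use induction on rounds. By Part 3 for the previous round, the total mass after Step 1 is at most $2^{\ell-2}I$.

*Part 1.* Lemma 3.1 shows that the $a$-th renewal gives
$$\alpha_{a-1}Y_j\preceq B_j\preceq\alpha_aY_j,\qquad\text{where }\alpha_0=1/2.\tag{5}$$
Renewing a stale forest thus raises $\ln\det B_j$ by more than $n$. Bases only increase and lie between $I/2$ and $2^{\ell-2}I$, so a given interval is stale at most $\ell$ times.

Index $i$ takes part in a rebuild only if its interval has just been formed, or if some interval starting at or before $i$ is stale. The first event happens at most $\ell$ times. An interval in the second event either contains $i$ or was already present in round $i$. There are at most $2\ell$ such intervals. Hence $d_i\le\ell+2\ell^2\le D$.

*Part 2.* For a fixed interval, $Y_j$ only increases, and $Y_j\succeq I$. By (5), each new base dominates the old one. Since $a\le D$, we have $\alpha_a\le1$, and so $B_j\preceq Y_j$. In a Join, the earlier base is either $I/2$ or at most the mass of the later forest, and the later base is $I/2$. So the Join is allowed.

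*Part 3.* A rebuild filters at most one node of each depth on any path. By Parts 1 and 2 and Lemma 3.3, Lemma 2.7 applies at the end of the round. Since $X_t^+\succeq I$, it gives
$$(1-\varepsilon/2)X_t^+\preceq\widetilde X_t\preceq(1+\varepsilon/2)X_t^+,\qquad I+\widetilde X_t\preceq3X_t^+.\tag{6}$$
For $t=0$ these hold because $\widetilde X_0=X_0^+$.

Let $s$ be the first index of $\mathcal F_{j^*}$, and suppose first that $t\ge s-1$. The nodes greater than $t$ form a disjoint union of subtrees. The top nodes of these subtrees are roots of rebuilt forests, together with at most $129$ nodes at each positive depth.

Before rounding, a root list has length at most $n\ell$. By (4), each rebuilt forest therefore has at most $17\ell/\theta_0$ roots. A top node $v$ at depth $h$ satisfies
$$E_v\preceq3\delta_h(S_v+\Delta_v)\preceq3\delta_h(I+\widetilde X_t).$$
So the total inserted at indices greater than $t$ in this round is at most
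$$\Big(\frac{51\ell^2\delta_0}{\theta_0}+387\sum_{h\ge1}\delta_h\Big)\cdot3X_t^+\preceq\frac{156\,\ell^2\delta_0}{\theta_0}X_t^+\preceq\gamma X_t^+.$$
Let $X_t^{\rm old}$ be the value of $X_t^+$ after Step 1. We have shown that $X_t^+\preceq(1-\gamma)^{-1}X_t^{\rm old}$ for $t\ge s-1$. All insertions are at indices at least $s$, so for $t<s-1$,
$$X_t^+\preceq X_t^{\rm old}+\frac{\gamma}{1-\gamma}X_{s-1}^{\rm old}.$$
The counters $d_i$ increase by one exactly for $i\ge s$. In both cases the middle inequality of Part 3 follows from the inductive hypothesis. The last inequality follows from $(1-\gamma)^{-D}\le(1-\varepsilon/6)^{-1}\le1+\varepsilon/4$.

*Part 4.* Combine Part 3 with (6). $\square$

### 3.4 Proofs of the Main Theorems

*Proof of Theorem 1.2.* Correctness is Lemma 3.5(4). We bound the space at the end of a round.

*Forests.* Let $\Lambda_j$ be the total length of the roots of $\mathcal F_j$. For $0\le j<q$, let $Z_j$ be the total mass of $\mathcal F_{j+1},\ldots,\mathcal F_q$ after Step 4.

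For $1\le j<q$ we have $B_j\preceq Z_j$, and $Z_j\preceq2Y_j$ by Lemma 3.5(3). Also $\ln\det B_j\ge\ln\det Y_j-2n$, because the forest was either not stale or has just been renewed. Therefore
$$\Lambda_j\le\ln\det Z_{j-1}-\ln\det B_j\le\ln\det Z_{j-1}-\ln\det Z_j+3n.$$
This telescopes, and $\Lambda_q\le n\ell$. So $\sum_j(\Lambda_j+n)=O(n\ell)$. Since $1/\theta_0=O(\varepsilon^{-2}\log^2\ell)$, Lemma 3.4 gives the claimed bound for the codes of the forests.

*Bases.* When $B_j$ was last renewed, $\ln\det Y_{j-1}\le\ln\det B_{j-1}+2n$, and $B_{j-1}$ has not changed since. By Lemma 3.1 and (5), the two strings for $B_j$ have
$$O\big(n^2\log(\ell/\varepsilon)+n\,[\ln\det B_{j-1}-\ln\det B_j+3n]\big)$$
bits. The bracket is nonnegative, also for a base that was never renewed. Summing over all $j<q$ and telescoping gives $O(n^2\ell\log(\ell/\varepsilon))$ bits. The counters take less.

*Working memory.* Any base, any pair $(S_u,\Delta_u)$, and any $\widetilde X_t$ can be decoded with $O(1)$ matrices, by reading the bases in order and following one path with (3). During a round we keep the old codes, the new codes written so far, and the current shape of the forests.

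Just before a node at depth $h$ is merged or rounded, its $\Delta$ equals $\Pi^\top R\,\Pi$. Here $R$ is the sum of the old masses over the index range of its subtree, which the old codes and the new row determine. The matrix $\Pi$ is the product of its ancestors' truncations, which the new code determines. So every step can be performed by recomputation, with $O(n^2)$ registers and polynomially many operations. $\square$

*Proof of Theorem 1.1.* Replace each row of norm greater than $n^c$ by zero; such a row lies in no window that satisfies the hypothesis. Run Theorem 1.2 with $\lambda=n^{-2c}$, $\kappa=n^{4c}$ and accuracy $\varepsilon/2$. Then $\ell=O(\log n)$, which gives the stated space.

In addition, keep each active row that is not in the span of the later rows, together with its age. These rows are independent, so they take $O(n^2\log n)$ bits. They can be updated by one scan from newest to oldest, and they span the row space of $A$. Let $P$ be the orthogonal projection onto that space.

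If $G$ is the approximation to $A^\top A+\lambda I$, output a square root of $P(G-\lambda I)P$. In the Loewner order, this matrix differs from $A^\top A$ by at most $\frac\varepsilon2(A^\top A+\lambda P)$. Since $\lambda P\preceq A^\top A$, this proves (1). $\square$

## 4 Lower Bound

We include a standard counting argument to justify the last line of Table 1. It does not use expiration.

**Proposition 4.1.** *Let $W\ge n$, $c\ge2$ and $\varepsilon\le1/2$. Under the hypotheses of Theorem 1.1, any algorithm that achieves (1) with probability at least $2/3$ uses $\Omega(n^2\log n)$ bits.*

*Proof.* We may assume $n=2m$. For $U\in\{2,4,\ldots,2m\}^{m\times m}$, stream the rows of
$$A_U=\begin{pmatrix}I&U\\0&I\end{pmatrix}.$$
Both $A_U$ and its inverse have norm at most $n^2$. If $U$ and $U'$ differ in column $j$, the vector $x=(-Ue_j,e_j)$ satisfies $\|A_Ux\|^2=1$ and $\|A_{U'}x\|^2\ge5$. So no output is correct for both.

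By averaging, some fixing of the random bits succeeds on at least two thirds of the $m^{m^2}$ inputs. These inputs must lead to distinct memory states. $\square$

## A Notation and Preliminaries

We write $P\preceq Q$ when $Q-P$ is positive semidefinite (PSD), and $\|y\|_P=(y^\top Py)^{1/2}$. The Gram matrix of $A$ is $A^\top A$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. Functions of a diagonalizable matrix act on its eigenvalues.

**Fact A.1.** *Let $S,S'\succ0$ and $\Delta,\Delta'\succeq0$.*

*(a) $\operatorname{len}(S,\Delta+\Delta')=\operatorname{len}(S,\Delta)+\operatorname{len}(S+\Delta,\Delta')$.*

*(b) If $S'\succeq L^\top SL$, then $\operatorname{len}(S',L^\top\Delta L)\le\operatorname{len}(S,\Delta)$.*

*(c) If $F^\top S^{-1}F=I$, $Q\succeq I$ and $S'=S+F(Q-I)F^\top$, then $\det S'=\det S\det Q$ and $F^\top S'^{-1}F=Q^{-1}$.*

*Proof.* Part (a) is immediate. In (b), $\|S^{1/2}LS'^{-1/2}\|\le1$ gives $LS'^{-1}L^\top\preceq S^{-1}$, and
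$$\operatorname{len}(S',L^\top\Delta L)=\ln\det\big(I+\Delta^{1/2}LS'^{-1}L^\top\Delta^{1/2}\big).$$
In (c), extend the orthonormal columns of $S^{-1/2}F$ to an orthonormal basis. In that basis $S^{-1/2}S'S^{-1/2}=Q\oplus I$. $\square$

**Fact A.2.** *For real $u$,*
$$1-\operatorname{sech}\frac{\pi u}2=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}\cdot\frac{u^2}{j^2+u^2}.$$

This follows from the classical partial fraction expansion $\operatorname{sech}\frac{\pi u}2=\frac4\pi\sum_{j\text{ odd}}(-1)^{(j-1)/2}\frac{j}{j^2+u^2}$, by subtracting it from Leibniz's series $1=\frac4\pi\sum_{j\text{ odd}}(-1)^{(j-1)/2}/j$. Lemma 2.4 uses it with $u^2=\nu/\beta$ for $\beta>0$, and uses Leibniz's series itself for $\beta=0$.
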